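\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{them}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of the Set Surrounding Theorem
for Complex Adjacency Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{Abstract}--Lou and Hong proved that their distributed controller
makes a group of agents surround a planar convex set if the switching
graph is uniformly jointly strongly connected, with a dwell time, and
the directed cycles of the configuration graph are consistent. They
also proved that the agents approach the set if the graph is fixed,
strongly connected and has an inconsistent weak cycle. We obtain both
statements from one elementary inequality, which bounds the squared
surrounding errors by the subsequent drop of the largest squared
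distance to the set. The proof is self-contained and needs neither a
consensus theorem nor a Barbalat-type argument. It also shows that the
errors are square integrable in the first case and that the distances
decay exponentially in the second.
\vskip 2mm

\section{Introduction}

Many multi-agent tasks prescribe where the agents should end up
relative to a convex set. In the surrounding problem of Lou and Hong
\cite{lh}, the agents should keep a common distance from the set, and
their projection vectors should make angles prescribed by a complex
matrix. When the set is a single point, the model includes consensus
and bipartite consensus \cite{alt}. The main convergence result,
\cite[Theorem 2]{lh}, has two parts: consistent cycles give
surrounding under uniformly jointly strongly connected switching, and
an inconsistent cycle in a fixed strongly connected graph forces the
agents toward the set. Its proof differentiates the largest distance in
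the Dini sense, shows as in \cite[Lemma 4.3]{sjh} that all distances
have the same limit, applies a switching version of Barbalat's lemma to
recover the angles, and then chains estimates taken at different times.

The most economical earlier treatment that we know is due to
Proskurnikov and Cao \cite{pc}. Using the ordered components of a
solution, they prove that bounded solutions of the Laplacian inequality
$\dot f\le -L(t)f$ reach consensus under uniform strong connectivity.
They apply this to the squared distances and infer that the slack in
the inequality has vanishing integrals over time windows. They identify
the slack as a sum of squared surrounding errors, and refer to a
further limit argument to finish
\cite[Theorem 9, Remark 4, Lemma 17, Theorem 18]{pc}. This gives the
first part of the theorem, for bounded weights and without dwell time.
Discrete-time and delayed versions of the inequality are studied in
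\cite{pcc,pcal}.

Both proofs first establish that the distances agree in the limit, and
only then turn to the errors. Our aim is to show that the first stage
can be left out. An error seen by one agent pushes its squared distance
below the current maximum, and this deficit then reaches every agent.
So the error is controlled by the drop of the maximum, which tends to
zero because the maximum is monotone.

Two ingredients are borrowed. The identity (\ref{id}) below appears in
\cite[(20)--(21)]{pc}, and exact quadratic decrements play a similar
role for discrete-time averaging in \cite{tn}. Passing a deficit to one
more node in each time window is a standard device of consensus theory;
see, e.g., \cite{mor,sjh}. What we add is to start this device from the
errors rather than from a difference between distances. As a result:
1) both parts of \cite[Theorem 2]{lh} follow from a single finite-time
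inequality, with no consensus theorem and no uniform continuity
argument; 2) the same lines give square integrable errors in the first
part and an exponential rate in the second.

Section II sets up the problem, and Section III states and proves the
theorem. Section IV works out an example, and Section V concludes.

\emph{Notation}: We identify $\mathbb{C}$ with $\mathbb{R}^2$, with
inner product $\langle\cdot,\cdot\rangle$ and imaginary unit $\iota$.
For a nonempty closed convex set $X\subseteq\mathbb{C}$, $P_X(z)$ is
the point of $X$ nearest to $z$, $z^p=z-P_X(z)$, and $|z|_X=|z^p|$.

\section{Preliminaries and Formulation}

\subsection{Preliminaries}

All digraphs have node set $\mathcal{V}=\{1,\dots,n\}$, $n\ge2$, and no
self-loops. A \emph{weak path} $i_0,\dots,i_k$ passes from $i_{r-1}$ to
$i_r$ along a specified arc, either forward along $(i_{r-1},i_r)$ or
backward along $(i_r,i_{r-1})$. It is \emph{directed} if every step is
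forward, and it is a \emph{cycle} if $i_k=i_0$. A digraph is strongly
connected if each node has a directed path to each other node.

A switching digraph
$\mathcal{G}_{\sigma(t)}=(\mathcal{V},\mathcal{E}_{\sigma(t)})$ is
constant on consecutive intervals $[t_k,t_{k+1})$, $t_0=0$, of length
at least a dwell time $\tau>0$. Decreasing $\tau$ if necessary, we take
$\tau\le1$. The digraph is \emph{uniformly jointly strongly connected}
(UJSC) if, for some $T>0$, its union over every interval $[t,t+T)$ is
strongly connected.

We need two classical facts about projections.

\begin{lem}\label{proj}
The map $z\mapsto z^p$ is $1$-Lipschitz, and $|z|_X^2$ has gradient
$2z^p$.
\end{lem}

\emph{Proof:} By convexity, $\langle z^p,q-P_X(z)\rangle\le0$ for all
$q\in X$. Hence $v^p-z^p$ and $P_X(v)-P_X(z)$ have a nonnegative inner
product. Their sum is $u=v-z$, so $|v^p-z^p|\le|u|$. Next,
$|v|_X\le|z^p+u|$ and $|z|_X\le|v^p-u|$ give
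\[
2\langle v^p,u\rangle-|u|^2\le|v|_X^2-|z|_X^2
\le2\langle z^p,u\rangle+|u|^2 ,
\]
and both bounds equal $2\langle z^p,u\rangle+O(|u|^2)$.
\hfill$\square$

\subsection{Problem Formulation}

Let $X\subseteq\mathbb{C}$ be nonempty, closed and convex. It is also
bounded in \cite{lh}, but we will not use this. Let $W=(w_{ij})$ be a
complex matrix with zero diagonal whose nonzero entries have modulus
one. The \emph{configuration graph} $\mathcal{G}^w$ has arc set
$\mathcal{E}^w=\{(i,j):w_{ij}\ne0\}$. Give the $r$th step of a weak
path in $\mathcal{G}^w$ the factor $\omega_r=w_{i_{r-1}i_r}$ if it is
forward, and $\omega_r=w_{i_ri_{r-1}}^{-1}$ if it is backward. The
\emph{weight} of the path is $\omega=\omega_1\cdots\omega_k$. A cycle
is \emph{consistent} if its weight is $1$.

The \emph{communication graph} $\mathcal{G}_\sigma$ is a switching
subgraph of $\mathcal{G}^w$. Put $a_{ij}(t)=1$ if
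$(i,j)\in\mathcal{E}_{\sigma(t)}$, and $a_{ij}(t)=0$ otherwise. Under
the controller of \cite{lh}, the positions $x_i\in\mathbb{C}$ obey
\begin{equation}\label{sys}
\dot x_i=\sum_j a_{ij}(t)\,e_{ij},\qquad e_{ij}=w_{ij}x_j^p-x_i^p .
\end{equation}
By Lemma \ref{proj} the right side is globally Lipschitz in the state,
so solutions exist for all $t\ge0$. Equations involving time
derivatives are understood almost everywhere.

\begin{defn}
System (\ref{sys}) achieves set surrounding if $e_{ij}(t)\to0$ as
$t\to\infty$ for every $(i,j)\in\mathcal{E}^w$ and every initial
condition.
\end{defn}

\section{Main Results}

We first prove the theorem, and then record some variants covered by
the same proof. Throughout,
\[
f_i(t)=|x_i(t)|_X^2,\qquad F(t)=\max_i f_i(t).
\]

\subsection{Set Surrounding}

The following is \cite[Theorem 2]{lh}, with a quantitative bound added
to each part.

\begin{them}\label{main}
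(i) If $\mathcal{G}_\sigma$ is UJSC and every directed cycle of
$\mathcal{G}^w$ is consistent, then (\ref{sys}) achieves set
surrounding. Moreover, $\int_0^\infty|e_{ij}|^2dt\le cF(0)$ for all
$(i,j)\in\mathcal{E}^w$, where $c$ depends only on $n,T,\tau$.

(ii) If $\mathcal{G}_{\sigma(t)}\equiv\mathcal{G}^w$ is strongly
connected and has an inconsistent weak cycle, then $|x_i(t)|_X\to0$ for
every $i$ and every initial condition. Moreover,
$F(t)\le\lambda^{\lfloor t/n\rfloor}F(0)$, where $\lambda\in(0,1)$
depends only on $W$.
\end{them}

Given $H>0$, let $\mathcal{G}[t]$ be the digraph of those arcs $(i,j)$
with $\int_t^{t+H}a_{ij}\ge\tau$. Both parts will follow from the next
lemma, which assumes nothing about cycles.

\begin{lem}\label{key}
Suppose that $\mathcal{G}[t]$ is strongly connected for all $t\ge0$.
Then $F$ is non-increasing, and every arc $(i,j)$ of $\mathcal{G}[t]$
satisfies
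\begin{equation}\label{est}
|e_{ij}(t)|^2\le C\big(F(t)-F(t+nH)\big),
\end{equation}
where $C=9nH\tau^{-n-1}e^{n^2H}$.
\end{lem}

\emph{Proof:} On an arc, $|x_i^p+e_{ij}|=|x_j^p|$, that is,
$2\langle x_i^p,e_{ij}\rangle=f_j-f_i-|e_{ij}|^2$. By Lemma \ref{proj},
\begin{equation}\label{id}
\dot f_i=\sum_j a_{ij}\big(f_j-f_i-|e_{ij}|^2\big).
\end{equation}
Fix $t$. For $s\ge t$ define the rescaled deficits
$h_i(s)=e^{n(s-t)}\big(F(t)-f_i(s)\big)$. Then $h_i(t)\ge0$ and
\[
\dot h_i=\Big(n-\sum_j a_{ij}\Big)h_i
+\sum_j a_{ij}\big(h_j+e^{n(s-t)}|e_{ij}|^2\big).
\]
This linear system for $h$ has nonnegative coefficients, forcing and
initial values. Its Picard iterates are therefore nonnegative, and so
is $h$. Thus $F(s)\le F(t)$ for $s\ge t$, and
\begin{equation}\label{grow}
\dot h_i\ge\sum_j a_{ij}\big(h_j+|e_{ij}|^2\big)\ge0 .
\end{equation}

Now put
\begin{gather*}
D=\max_i\int_t^{t+H}\sum_j a_{ij}|e_{ij}|^2ds,\\
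S_k=\{i:h_i(t+kH)\ge\tau^{k-1}D\},\quad k\ge1.
\end{gather*}
By (\ref{grow}) and $\tau\le1$, we have $S_1\ne\emptyset$ and
$S_k\subseteq S_{k+1}$. If $S_k\ne\mathcal{V}$, then
$\mathcal{G}[t+kH]$ has an arc $(i,j)$ with $i\notin S_k$ and
$j\in S_k$. Integrating (\ref{grow}) gives
$h_i(t+(k+1)H)\ge\tau h_j(t+kH)$, so $i\in S_{k+1}$. Hence
$S_n=\mathcal{V}$, which says that
\begin{equation}\label{drop}
\tau^{n-1}D\le e^{n^2H}\big(F(t)-F(t+nH)\big).
\end{equation}

Finally, let $\eta=\sqrt{nHD}$. By the Cauchy--Schwarz inequality,
$\int_t^{t+H}\sum_j a_{ij}|e_{ij}|\,ds\le\eta$ for every $i$. So during
$[t,t+H]$ each $x_i$, and hence each $x_i^p$, stays within $\eta$ of
its value at $t$. For an arc $(i,j)$ of $\mathcal{G}[t]$, the same
integral bound gives $\min_{[t,t+H]}|e_{ij}|\le\eta/\tau$. Therefore
$|e_{ij}(t)|\le\eta/\tau+2\eta\le3\eta/\tau$. Squaring and using
(\ref{drop}) yields (\ref{est}). \hfill$\square$

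\vskip 1mm
\emph{Proof of Theorem \ref{main}:} In case (i) take $H=T+2\tau$. By
the dwell time, an arc that is present at some moment of
$[t+\tau,t+\tau+T)$ is present for a time at least $\tau$ within
$[t,t+H]$. So $\mathcal{G}[t]$ is strongly connected. In case (ii) take
$H=\tau=1$, so that $\mathcal{G}[t]=\mathcal{G}^w$.

In both cases Lemma \ref{key} applies. Write $\varepsilon(t)^2$ for the
right side of (\ref{est}), with $\varepsilon(t)\ge0$. Since $F$ is
nonnegative and non-increasing,
\begin{equation}\label{eps}
\varepsilon(t)\to0,\qquad
\int_0^\infty\varepsilon(t)^2dt\le CnHF(0).
\end{equation}
At each step of a weak path, forward or backward,
$|\omega_rx^p_{i_r}-x^p_{i_{r-1}}|$ is the modulus of the error on the
arc used. By the triangle inequality, a weak path $i_0,\dots,i_k$ of
weight $\omega$ in $\mathcal{G}[t]$ therefore satisfies
\begin{equation}\label{path}
|\omega x^p_{i_k}(t)-x^p_{i_0}(t)|\le k\,\varepsilon(t).
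\end{equation}

(i) Let $(i,j)\in\mathcal{E}^w$, and choose a shortest directed path
from $j$ to $i$ in $\mathcal{G}[t]$. Together with $(i,j)$ it forms a
directed cycle of $\mathcal{G}^w$, so its weight is $w_{ij}^{-1}$. Then
(\ref{path}) gives $|e_{ij}(t)|\le(n-1)\varepsilon(t)$, and (\ref{eps})
gives both claims.

(ii) Take a weak cycle of length $k$ and weight $\omega\ne1$ based at a
node $m$. By (\ref{path}), $|\omega-1|\,|x_m^p(t)|\le k\varepsilon(t)$.
Applying (\ref{path}) to a shortest path from any node $i$ to $m$, we
get $|x_i^p(t)|\le K\varepsilon(t)$ with $K=n-1+k/|\omega-1|$. Thus
\[
F(t)\le K^2C\big(F(t)-F(t+n)\big),
\]
that is, $F(t+n)\le\lambda F(t)$ with $\lambda=1-1/(K^2C)\in(0,1)$.
Since $F$ is non-increasing, the claim follows. \hfill$\square$

\subsection{Variants}

\begin{rem}
The agreement of the distances, on which the earlier proofs rest, is
now a consequence. For any UJSC graph, with consistent cycles or not,
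(\ref{path}) gives
$\big||x_i(t)|_X-|x_j(t)|_X\big|\le(n-1)\varepsilon(t)$. So all
distances tend to $\lim_{t\to\infty}\sqrt{F(t)}$.
\end{rem}

\begin{rem}
It is noted in \cite{lh} that the convergence in (ii) persists if
$\mathcal{G}_\sigma$ is only UJSC, provided that every arc of
$\mathcal{G}^w$ occurs in each interval $[s_l,s_l+b]$, for a fixed $b$
and some sequence $s_l\to\infty$. To recover this, take
$H=\max\{T,b\}+2\tau$. For large $l$ we have
$\mathcal{G}[s_l-\tau]=\mathcal{G}^w$, so
$F(s_l-\tau)\le K^2\varepsilon(s_l-\tau)^2\to0$. By monotonicity,
$F(t)\to0$.
\end{rem}

\begin{rem}
The dwell time served only to verify the hypothesis of Lemma \ref{key}.
The lemma and part (i) hold, with the same proofs, for measurable
weights $a_{ij}(t)\in[0,1]$ that vanish off $\mathcal{E}^w$, as long as
there are $H>0$ and $\tau\in(0,1]$ for which every $\mathcal{G}[t]$ is
strongly connected. Rescaling time allows any bounded nonnegative
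weights, so \cite[Theorem 18]{pc} is covered as well.
\end{rem}

\begin{rem}
The proof never commutes two weights. It therefore applies in
$\mathbb{R}^d$ with orthogonal matrices $w_{ij}$, multiplied in the
order of the path, a cycle being consistent if its weight is the
identity $I$. Part (i) is unchanged. Part (ii) holds if the weight
$\omega$ of some weak cycle does not have the eigenvalue $1$; replace
$|\omega-1|$ by the least singular value of $\omega-I$.
\end{rem}

\section{Example}

Two agents suffice to show that the rates in the two parts of Theorem
\ref{main} are really different. Let $X$ be the closed unit disk and
let $a_{12}\equiv a_{21}\equiv1$.

\begin{itemize}
\item Consistent cycle: let $w_{12}=w_{21}=1$. System (\ref{sys}) has
the solutions $x_1=1+\beta\iota$, $x_2=1-\beta\iota$, where
$\beta(0)>0$ and
\[
\dot\beta=-2\beta\big(1-(1+\beta^2)^{-1/2}\big)=-\beta^3+O(\beta^5).
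\]
Here $\beta$ decreases to $0$ and $\frac{d}{dt}\beta^{-2}\to2$. Hence
$|e_{12}|=|\dot\beta|\sim(2t)^{-3/2}$, and the errors in part (i) need
not decay exponentially.

\item Inconsistent cycle: let $w_{12}=1$ and $w_{21}=-1$. By (\ref{id})
and the parallelogram law,
\[
\dot f_1+\dot f_2=-|x_2^p-x_1^p|^2-|x_1^p+x_2^p|^2=-2(f_1+f_2).
\]
So $f_1+f_2$ decays exactly as $e^{-2t}$, in agreement with part (ii).
\end{itemize}

\section{Conclusion}

Both parts of the surrounding theorem of Lou and Hong follow from the
inequality (\ref{est}) and the triangle inequality along paths. The
constant in (\ref{est}) was chosen for a short proof and is not meant
to be sharp. We have not addressed which initial conditions keep the
limiting distance positive; sufficient conditions for this are given in
\cite[Theorems 3 and 4]{lh}.

\begin{thebibliography}{9}

\bibitem{lh} Y. Lou and Y. Hong, ``Distributed surrounding design of
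target region with complex adjacency matrices,'' \emph{IEEE Trans.
Autom. Control}, vol. 60, 2015. Numbering follows the complete version,
arXiv:1510.05773.

\bibitem{alt} C. Altafini, ``Consensus problems on networks with
antagonistic interactions,'' \emph{IEEE Trans. Autom. Control},
vol. 58, 2013.

\bibitem{sjh} G. Shi, K. H. Johansson, and Y. Hong, ``Reaching an
optimal consensus: Dynamical systems that compute intersections of
convex sets,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.

\bibitem{pc} A. V. Proskurnikov and M. Cao, ``Differential inequalities
in multi-agent coordination and opinion dynamics modeling,''
\emph{Automatica}, vol. 85, 2017. Numbering follows arXiv:1610.03373.

\bibitem{pcc} A. V. Proskurnikov, G. C. Calafiore, and M. Cao,
``Recurrent averaging inequalities in multi-agent control and social
dynamics modeling,'' arXiv:1910.14465.

\bibitem{pcal} A. V. Proskurnikov and G. Calafiore, ``New results on
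delay robustness of consensus algorithms,'' arXiv:2009.02714.

\bibitem{tn} B. Touri and A. Nedi\'c, ``Product of random stochastic
matrices,'' arXiv:1110.1751.

\bibitem{mor} L. Moreau, ``Stability of continuous-time distributed
consensus algorithms,'' in \emph{Proc. 43rd IEEE Conf. Decision and
Control}, 2004.

\end{thebibliography}
\end{document}
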